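# The Best Exponent for Uniform Kernel Mode Estimators with Windows of Subpolynomial Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A uniform kernel mode estimator translates a non-random window in $\mathbb R^d$ so as to cover as many of $n$ observations as possible. We consider densities with $k+1\ge3$ bounded continuous derivatives, a finite mean and a unique nondegenerate mode, and we measure the error by the worst maximizer. If the translates of the window have VC dimension $n^{o(1)}$, or if the window is built from $\exp(n^{o(1)})$ convex pieces, the estimator cannot converge locally uniformly faster than $n^{-k/(3k+d+1)-o(1)}$. A striped window of bounded VC dimension attains $n^{-k/(3k+d+1)}$. Among these windows, the exponent found by Chernoff and Kim for the ball is therefore best possible when $k=2$ and can be improved for every $k\ge3$, while the minimax exponent is never reached.

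**KEYWORDS:** Empirical process, Kernel mode estimator, Lower bound, VC class, Stability of maximizers.

## 1. INTRODUCTION

Chernoff (1964) estimated the mode of a density on the line by sliding an interval to the position where it holds the most observations. Kim and Pollard (1990) treated fixed windows in several dimensions, and Kim (1994) let the window shrink. For a ball of radius $h$ in $\mathbb R^d$, Kim obtained a random error of order $(nh^{d+1})^{-1/3}$ and balanced it against a bias of order $h^k$. The resulting rate is
$$\gamma_n=n^{-k/(3k+d+1)}.\tag{1.1}$$
The bias of a ball has exact order $h^2$ unless the gradient of the Laplacian of the density vanishes at the mode. In general the ball therefore delivers only the case $k=2$, which is $n^{-1/4}$ on the line and $n^{-2/9}$ in the plane. Seo and Otsu (2018) give limit theory of this type for more general criteria and dependent data, and Chacón (2020) surveys the subject.

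Minimax lower bounds do not explain (1.1). With $k+1$ derivatives the minimax rate is $n^{-k/(2k+d+2)}$ (Tsybakov (1990)). The two rates agree when $k=1$, where counting methods are known to be optimal (Arias-Castro, Qiao and Zheng (2022)). For $k\ge2$ there is a polynomial gap, and one may ask how much of it a better window can close.

In this paper we show that (1.1) gives the best exponent for every $k\ge2$, over all windows of subpolynomial complexity. The windows may change shape with $n$, and they need not be convex, connected, symmetric or bounded.

Let $\xi_1,\dots,\xi_n$ be independent observations from a distribution $P$ with density $p$ on $\mathbb R^d$, $d\ge1$, and let $P_n$ be the empirical measure. We write $Pf$ for $\int f\,dP$. A *window* is a non-random Borel set $A_n$. Let $\hat\Theta_n$ be the set of maximizers of $\theta\mapsto P_n(A_n+\theta)$, and put
$$\mathrm{err}_n=\sup\{|\theta-\theta(p)|:\theta\in\hat\Theta_n\},$$
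where $\theta(p)$ is the mode. Some convention on ties is unavoidable, since otherwise $A_n=\mathbb R^d$ would produce every estimator. All events below lie in the $\sigma$-field generated by the analytic sets, and probability spaces are taken to be complete.

Fix an integer $k\ge2$. Let $\mathcal P_k$ consist of the densities $p\in C^{k+1}$ that have a unique maximizer, a negative definite Hessian there, and finite norm
$$\|p\|=\max_{|\alpha|\le k+1}\sup_x|D^\alpha p(x)|+\int(1+|x|)|p(x)|\,dx .$$
Such a $p$ vanishes at infinity. Hence all densities $q$ near $p$ are uniformly strictly concave on a fixed ball about $\theta(p)$, have their mode in that ball, and satisfy
$$q(x)\le q(\theta(q))-c\min(1,|x-\theta(q)|^2)\tag{1.2}$$
with a common $c>0$. The mode is continuous on $\mathcal P_k$, and $\mathcal P_k$ is open in the complete metric space of densities of finite norm.

For $\log n\le\Lambda\le n$, we say that a window $A$ has *complexity at most* $\Lambda$ if at least one of the following holds.

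- **(C1)** The translates of $A$ have VC dimension at most $\Lambda/\log n$.
- **(C2)** For every unit ball $D$ and $0<s\le1$, the set $\{x\in D:\operatorname{dist}(x,\partial A)\le s\}$ has volume at most $e^\Lambda s$.

Condition (C1) is Kim's VC assumption, with the dimension allowed to grow. Condition (C2) bounds the surface area. Any Boolean combination of $l$ convex sets satisfies it when $e^\Lambda\ge C_d\,l$, where $C_d$ depends only on $d$.

Section 2 proves a stability inequality for the set with the largest count in an arbitrary finite class. Section 3 deduces the lower bound $(n\Lambda_n^2)^{-k/(3k+d+1)}$ for windows of complexity $\Lambda_n=n^{o(1)}$. Section 4 constructs a window of bounded VC dimension with rate $\gamma_n$. For bounded VC dimension the two bounds differ by a power of $\log n$, and we do not determine whether that factor is needed. Section 5 gives two planar examples.

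## 2. STABILITY OF THE MAXIMIZER

Let $\mathcal C$ be a finite list of measurable sets, let $n\ge3$, and let $L\ge\log(n|\mathcal C|)$. For a sample $\xi$ of size $n$, write $N_\xi(D)$ for the number of observations in $D$. The *winner* $W(\xi)$ is the first set on the list with the largest count. In this section $C,C_1,C_2,\dots$ are universal constants.

We want to compare the winners under two distributions $P$ and $Q$ such that
$$\Big|\frac{dQ}{dP}-1\Big|\le\delta,\qquad |(Q-P)(A)-(Q-P)(B)|\le w\quad\text{for all }A,B\in\mathcal C.\tag{2.1}$$
A calculation with two sets suggests the answer. If $P(A\triangle B)=v$, the difference of their counts fluctuates by about $\sqrt{nv}$. Passing to $Q$ moves its mean by at most $n\min(w,\delta v)\le\sqrt{nv}\sqrt{n\delta w}$. The comparison should thus rarely be reversed when $n\delta w$ is small. For a large class we must also show that the winner rarely has a close rival, at any distance $v$.

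The closest earlier results appear to be the following. Caponnetto and Rakhlin (2006) show that near-minimizers of empirical risk over a Donsker class are close in $L^2$. Belloni, Fang and Shen (2024) bound the chance of a near tie between two Gaussian maxima in terms of the correlations between the two groups. We need the two winners to be identical, with no assumption on correlations. We use the fact that a winner remains a winner when observations are moved into it from outside. Related uses of monotonicity occur in Ta-Shma's (2015) proof of the isolation lemma and in Kane (2014).

We apply Bernstein's inequality in this form. If $Y_1,\dots,Y_n$ are independent and identically distributed with $|Y_i|\le a$, then, outside an event of probability $e^{-4L}$,
$$\Big|\sum Y_i-n\mathbb EY_1\Big|\le C\Big(\sqrt{nL\,\mathbb EY_1^2}+aL\Big).\tag{2.2}$$
When $0\le Y_i\le2$, the right side is at most $n\mathbb EY_1/5+CL$.

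**Lemma 2.1 (Margin of the Winner).** Let $\xi$ be a sample from a distribution $\mu$, let $0<\tau\le1/8$ and let $R\ge L/n$. Suppose that each $A$ in a subclass $\mathcal C'\subset\mathcal C$ is assigned a set $A^*$ with
$$0<\mu(A\triangle A^*)\le R,\qquad \lambda_A=\frac{\mu(A\setminus A^*)}{\mu(A^*\setminus A)}\in[1/4,4].$$
Then the following holds outside an event of probability at most $C(\tau\sqrt{nRL}+n^{-2})$. If $A=W(\xi)$ belongs to $\mathcal C'$, then for every $B\in\mathcal C$,
$$N_\xi(A)-N_\xi(B)\ge\frac{n\tau}5\,\mu\big((A\triangle B)\cap(A\triangle A^*)\big)-CL.\tag{2.3}$$

**Proof.** Put $u=\tau\sqrt{nRL}$. We may assume $u\le1$. For each $A\in\mathcal C'$ form a sample $\xi^A$ as follows. Independently with probability $\tau$, move each $\xi_i\in A\setminus A^*$ to a fresh point drawn from $\mu(\cdot\mid A^*\setminus A)$. For every $B$,
$$N_{\xi^A}(A)-N_{\xi^A}(B)=N_\xi(A)-N_\xi(B)-H(A,B),\tag{2.4}$$
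where
$$H(A,B)=\sum_{i\text{ moved}}\big(1\{\xi_i\notin B\}+1\{\xi^A_i\in B\}\big)\ge0.$$
Thus $W(\xi^A)=A$ implies $W(\xi)=A$.

The points of $\xi^A$ are independent. Their density $s$ with respect to $\mu$ equals $1-\tau$ on $A\setminus A^*$, equals $1+\tau\lambda_A$ on $A^*\setminus A$, and equals $1$ elsewhere. Hence
$$|\log s|\le8\tau1_{A\triangle A^*},\qquad \mu\log s\ge-\mu(s-1)^2\ge-16\tau^2R.$$
Since $n\tau^2R\le u$ and $\tau L\le u$, inequality (2.2) gives $\sum\log s(\xi_i)\ge-Cu$ outside an event of probability $e^{-4L}$. Changing measure, we obtain
$$\mathbb P\{W(\xi^A)=A\}\ge e^{-Cu}\big(\mathbb P\{W(\xi)=A\}-e^{-4L}\big).$$
The two events are nested, so
$$\mathbb P\{W(\xi)=A\ne W(\xi^A)\}\le Cu\,\mathbb P\{W(\xi)=A\}+e^{-4L}.$$
Sum over $A\in\mathcal C'$. Outside an event of probability $Cu+n^{-2}$, a winner $A\in\mathcal C'$ also wins on $\xi^A$. Then (2.4) gives $N_\xi(A)-N_\xi(B)\ge H(A,B)$ for all $B$.

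For fixed $A$ and $B$, the variable $H(A,B)$ is a sum of $n$ independent, identically distributed terms in $[0,2]$. Its mean is
$$n\tau\big[\mu((A\setminus A^*)\setminus B)+\lambda_A\,\mu((A^*\setminus A)\cap B)\big]\ge\frac{n\tau}4\,\mu\big((A\triangle B)\cap(A\triangle A^*)\big).$$
Applying (2.2) to all pairs completes the proof. ∎

The lemma is useful when $A^*$ is close to $A$. We choose these sets by sampling coordinates, as in the hashing scheme of Indyk and Motwani (1998).

**Theorem 2.2 (Stability).** Assume (2.1) and put $\kappa=\delta L^2(nw+L^3)$. A sample $\xi$ from $P$ and a sample $\xi'$ from $Q$, both of size $n$, can be coupled so that
$$\mathbb P\{W(\xi)\ne W(\xi')\}\le C(\kappa^{1/5}+n^{-1}).$$

**Proof.** Put $\eta=\kappa^{1/5}$. We may assume that $P\neq Q$ and that $\eta$ is below a small universal constant. In particular $\delta\le\eta^5\le1/10$.

Let $r=dQ/dP$ and $\beta=P(r-1)_+=P(1-r)_+$. Generate the pairs $(\xi_i,\xi_i')$ independently. With probability $1-\beta$ the two points coincide and have $P$-density proportional to $\min(1,r)$. Otherwise we call $i$ *changed*, and the points are independent with $P$-densities $(1-r)_+/\beta$ and $(r-1)_+/\beta$. Write $\hat A=W(\xi)$, $\hat B=W(\xi')$ and $\rho(A,B)=P(A\triangle B)$.

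*Step 1. Two uniform estimates.* By (2.2), outside an event of probability $C/n$, both counts of every set $D=A\setminus B$ lie within $nP(D)/3+CL$ of $nP(D)$. A winner $A$ has at least as many observations in $A\setminus B$ as in $B\setminus A$. Both winners therefore satisfy
$$P(B\setminus A)\le2P(A\setminus B)+C_1L/n\quad\text{for all }B\in\mathcal C.$$
Call a set $A\in\mathcal C$ with this non-random property a *contender*. If $A$ and $B$ are contenders with $\rho(A,B)\ge4C_1L/n$, then $P(A\setminus B)$ and $P(B\setminus A)$ are both at least $\rho(A,B)/4$. The ratio of the measures of these two differences then lies in $[1/4,4]$, under $P$ and under $Q$.

Next put
$$G(A,B)=[N_\xi(A)-N_\xi(B)]+[N_{\xi'}(B)-N_{\xi'}(A)].$$
Its mean is at most $n\min(w,\delta\rho(A,B))$. Its $n$ summands are bounded by $2$, and each is nonzero with probability at most $\delta\rho(A,B)$. Outside another event of probability $C/n$, we thus have for all pairs with $\rho(A,B)\le v$
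$$G(A,B)\le C_2b(v),\qquad b(v)=n\min(w,\delta v)+\sqrt{n\delta vL}+L.\tag{2.5}$$
Both brackets in $G(\hat A,\hat B)$ are nonnegative.

*Step 2. Anchors.* Put $v_j=2^jL^4/(n\eta^3)$ for $j=0,1,\dots$, stopping at the first $v_j\ge1$. There are at most $C\log n$ values of $j$. The *scale* of a pair $A,B$ is the least $j$ with $\rho(A,B)\le v_j$.

Take auxiliary points $Y_1,Y_2,\dots$ from $P$, independent of each other and of both samples, and put $m_j=\lfloor\eta/v_j\rfloor$. The *anchor* $A^j$ of a contender $A$ is the first contender whose indicator agrees with that of $A$ at $Y_1,\dots,Y_{m_j}$.

Let $R_j=8Lv_j/\eta$. If $m_j=0$, then $R_j>1$. Otherwise $m_j\ge\eta/(2v_j)$, and a pair at distance greater than $R_j$ agrees at these points with probability at most $e^{-4L}$. Outside an event of probability $C/n$, therefore,
$$\rho(A,A^j)\le R_j\quad\text{for all contenders $A$ and all $j$.}\tag{2.6}$$
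Given the two samples, suppose the winners are contenders of scale $j$. The probability that $\hat A^j\ne\hat B^j$ is then at most $m_jv_j\le\eta$.

It remains to bound the probability that (2.5) holds and the winners are distinct contenders with a common anchor at their scale. We condition on auxiliary points satisfying (2.6).

*Step 3. Scale zero.* Suppose that no changed index has either of its points in $\hat A\triangle\hat B$. Then $G(\hat A,\hat B)=0$, so the two sets tie in both samples, and the rule for ties gives $\hat A=\hat B$. For distinct winners with a common anchor, some changed index must therefore have a point in $D=\hat A\triangle\hat A^0$ or in $D'=\hat B\triangle\hat B^0$. Take $D$ or $D'$ to be empty when the corresponding winner is not a contender.

The set $D$ depends only on $\xi$, and $P(D)\le R_0$. Applying (2.2) to the sets $A\triangle A^0$ gives $\mathbb EN_\xi(D)\le CnR_0$. Given $\xi$, index $i$ is changed with probability $(1-r(\xi_i))_+\le\delta$. The conditional expected number of changed indices with a point in $D$ is thus at most
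$$\delta N_\xi(D)+\frac{\delta R_0}{\beta}\sum_i(1-r(\xi_i))_+ .$$
This has expectation at most $C\delta nR_0$. The same argument applies to $D'$ given $\xi'$, where the probability of a change is $(1-1/r(\xi_i'))_+\le\delta$. Scale zero contributes at most
$$C\delta nR_0\le C\delta L^5\eta^{-4}\le C\eta.$$

*Step 4. Positive scales.* Fix $j\ge1$ and put $\tau_j=C_3b(v_j)/(nv_j)$, with $C_3$ to be chosen. Since $b(v_j)/(nv_j)\le3\eta^3$, we have $\tau_j\le1/8$ for small $\eta$. Let $\mathcal C'$ consist of the contenders with $\rho(A,A^j)\ge v_j/4$. For small $\eta$ this threshold exceeds $4C_1L/n$. By Step 1, Lemma 2.1 then applies to both samples, with $A^*=A^j$, $R=2R_j$ and $\tau=\tau_j$.

Suppose that the winners have scale $j$ and a common anchor $A^*$. The set $\hat A\triangle\hat B$ has $P$-measure greater than $v_j/2$ and is covered by $\hat A\triangle A^*$ and $\hat B\triangle A^*$. Its intersection with one of them has $P$-measure at least $v_j/4$, and hence $Q$-measure at least $v_j/5$. The corresponding winner belongs to $\mathcal C'$. Outside the exceptional events of Lemma 2.1, it follows that
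$$G(\hat A,\hat B)\ge n\tau_jv_j/25-CL\ge(C_3/25-C)\,b(v_j).$$
For a sufficiently large universal $C_3$, this contradicts (2.5).

It remains to add the exceptional probabilities. The terms $n^{-2}$ sum to at most $C/n$. For the others,
$$
\begin{aligned}
\sum_j\tau_j\sqrt{nR_jL}
&\le\frac{CL}{\sqrt\eta}\sum_j\Big[\sqrt n\min\Big(\frac w{\sqrt{v_j}},\delta\sqrt{v_j}\Big)+\sqrt{\delta L}+\frac L{\sqrt{nv_j}}\Big]\\
&\le\frac C{\sqrt\eta}\Big[L\sqrt{n\delta w}+\sqrt{\delta L^5}+\eta^{3/2}\Big]\le C\eta .
\end{aligned}
$$
Here the first summand decreases geometrically on both sides of $v_j=w/\delta$, the second is counted at most $CL$ times, and the third is geometric. ∎

## 3. LOWER BOUND

We first describe where the exponent comes from. A perturbation $\psi$ of width $h$ and height $\epsilon h$ can move the mode by $\epsilon$, and it is small in $\mathcal P_k$ when $\epsilon\ll h^k$. This is the usual perturbation in minimax bounds. The additional fact about translates is that, for every Borel set $A$,
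$$\Big|\int_{A+\theta}\psi-\int_{A+\theta'}\psi\Big|\le\int|\psi(x+\theta)-\psi(x+\theta')|\,dx\le|\theta-\theta'|\int|\nabla\psi|.\tag{3.1}$$
Among translates within distance $O(\epsilon)$ of each other, (2.1) therefore holds with $\delta\asymp\epsilon h$ and $w\asymp\epsilon^2h^d$. The maximizer should not notice $\psi$ until $n\epsilon^3h^{d+1}$ is of order one, although the full sample detects it once $n\epsilon^2h^{d+2}$ is large.

Two lemmas reduce the translates to a finite class. Constants may now depend on $p$, $d$ and $k$, but not on the window.

**Lemma 3.1.** Let $p\in\mathcal P_k$, and let $A$ have complexity at most $\Lambda$. Let $Z_1,\dots,Z_m$ be a sample from $P$ of size $m=n^6$. Let $M$ be the number of distinct traces $\{i:Z_i\in A+\theta\}$ as $\theta$ ranges over a given unit ball. Then $\mathbb EM\le e^{C\Lambda}$.

**Proof.** Under (C1), Sauer's lemma gives $M\le(m+1)^{\Lambda/\log n}\le e^{7\Lambda}$.

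Under (C2), put $s=e^{-(6d+7)\Lambda}$ and $R=e^{6\Lambda}$. The density is bounded and has a finite mean. Splitting at $|x|=R$ gives, for every $\theta'$,
$$P\{x:\operatorname{dist}(x-\theta',\partial A)\le s\}\le CR^de^\Lambda s+C/R\le C/m.$$
Let $H$ count the $Z_i$ in this set. No other point changes membership in $A+\theta$ while $|\theta-\theta'|\le s$. These $\theta$ give at most $2^H$ traces, and $\mathbb E2^H\le(1+C/m)^m\le e^C$. Finally, $Cs^{-d}$ balls of radius $s$ cover the unit ball. ∎

**Lemma 3.2.** Let $p$, $A$ and $\Lambda$ be as in Lemma 3.1, and let $B_1,\dots,B_J$ be disjoint nonempty Borel subsets of a unit ball. Suppose that each of $Q_1,\dots,Q_J$ satisfies (2.1), with $\delta\le1/2$, for the class $\{A+\theta:\theta\in\bigcup B_j\}$. Then, for the window $A$,
$$\frac1J\sum_{j=1}^JQ_j^n\{\hat\Theta_n\subset B_j\}\le\frac1J+C\big[\delta\Lambda^2(nw+\Lambda^3)\big]^{1/5}+\frac{CJ}n.\tag{3.2}$$

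**Proof.** Let $\tilde P$ be the empirical measure of $Z_1,\dots,Z_m$. Put $r_j=dQ_j/dP$, $\bar r_j=\tilde Pr_j$ and $d\tilde Q_j=(r_j/\bar r_j)\,d\tilde P$. Write $E_j=\{\hat\Theta_n\subset B_j\}$.

Expand $\tilde Q_j^n$ as a sum over $n$-tuples of indices, and keep only the tuples without repetitions. This gives
$$\mathbb E\big[\bar r_j^{\,n}\,\tilde Q_j^n(E_j)\big]\ge(1-n^2/m)\,Q_j^n(E_j).$$
Jensen's inequality gives $\mathbb E\bar r_j^{\,n}\ge1$, and Hoeffding's lemma gives $\mathbb E\bar r_j^{\,2n}\le\mathbb Ee^{2n(\bar r_j-1)}\le e^{n^2/(2m)}$. Hence $\mathbb E(\bar r_j^{\,n}-1)^2\le n^2/m$, and
$$Q_j^n(E_j)\le\mathbb E\tilde Q_j^n(E_j)+2n^{-2}.\tag{3.3}$$

Symmetrization and the bound for the maximum of finitely many subgaussian variables, followed by Lemma 3.1, give
$$\mathbb E\sup_{\theta\in\bigcup B_i}\big|(\tilde P-P)[(r_j-1)1_{A+\theta}]\big|\le C\,\mathbb E\sqrt{\log(2M)/m}\le Cn^{-2}.$$
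Also $\mathbb E|\bar r_j-1|\le n^{-3}$. By Markov's inequality, outside an event of probability $CJ/n$, these $2J$ deviations are all at most $1/n$ and $M\le ne^{C\Lambda}$.

Fix such $Z_1,\dots,Z_m$. For each trace produced by $\bigcup B_j$, choose one representative $\theta\in\bigcup B_j$, and list the corresponding sets $A+\theta$. For this list, $\tilde P$ and $\tilde Q_j$ satisfy (2.1) with $4\delta$ and $2w+6/n$ in place of $\delta$ and $w$. We may take $L=C\Lambda$.

Suppose that a sample drawn from the $Z_i$ lies in $E_j$. The global maximum of the count is then attained on the list. The representative of the winner therefore belongs to $\hat\Theta_n$, and so to $B_j$. By Theorem 2.2,
$$\tilde Q_j^n(E_j)\le\tilde P^n\{\text{the winner's representative is in }B_j\}+C\big[\delta\Lambda^2(nw+\Lambda^3)\big]^{1/5}+C/n.$$
The probabilities on the right sum to one over $j$. Average over $j$, take expectations and use (3.3). ∎

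**Theorem 3.3 (Lower Bound).** Let $k\ge2$, and let the windows $A_n$ have complexity at most $\Lambda_n$ for all large $n$. Suppose that the positive numbers $\epsilon_n$ satisfy
$$n\Lambda_n^2\,\epsilon_n^{3+(d+1)/k}\to0,\qquad\Lambda_n^5\,\epsilon_n^{1+1/k}\to0.\tag{3.4}$$
Then:

(i) for every nonempty open $U\subset\mathcal P_k$, $\ \inf_{q\in U}\mathbb P_q\{\mathrm{err}_n\le\epsilon_n\}\to0$;

(ii) for every $p$ in a dense $G_\delta$ subset of $\mathcal P_k$, $\ \liminf_n\mathbb P_p\{\mathrm{err}_n\le\epsilon_n\}=0$.

If $\Lambda_n=n^{o(1)}$, condition (3.4) holds for every $\epsilon_n=o\big((n\Lambda_n^2)^{-k/(3k+d+1)}\big)$.

**Proof.** Fix $p\in U$ and an integer $J$, on which constants may also depend. Write $\theta_0=\theta(p)$ and $\epsilon=\epsilon_n$. Put $h=(\omega_n\epsilon)^{1/k}$, where $\omega_n\to\infty$ so slowly that
$$h\to0,\qquad n\Lambda_n^2\epsilon^3h^{d+1}\to0,\qquad\Lambda_n^5\epsilon h\to0.\tag{3.5}$$
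For a unit vector $u$ and $1\le j\le J$, let $B_j$ be the closed ball of radius $\epsilon$ about $\theta_j=\theta_0+3j\epsilon u$. Take a smooth even function $\chi$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Define
$$\psi_j(x)=-\nabla p(\theta_j)\cdot(x-\theta_0)\;\chi\Big(\frac{x-\theta_0}h\Big).$$
By symmetry $\int\psi_j=0$. Since $|\nabla p(\theta_j)|\le C\epsilon$,
$$\sup|\psi_j|\le C\epsilon h,\qquad\int|\nabla\psi_j|\le C\epsilon h^d,\qquad\|\psi_j\|\le C\epsilon h^{-k}=C/\omega_n.$$
The density $p$ is bounded away from zero near $\theta_0$, so for large $n$ each $q_j=p+\psi_j$ is a density in $U$. Because $\epsilon/h\to0$, we have $\nabla q_j(\theta_j)=0$ for large $n$. Strict concavity near $\theta_0$ then gives $\theta(q_j)=\theta_j$.

By (3.1), Lemma 3.2 applies with $\delta=C\epsilon h$ and $w=C\epsilon^2h^d$. Under $q_j$, the event $\{\hat\Theta_n\subset B_j\}$ is $\{\mathrm{err}_n\le\epsilon\}$. From (3.2) and (3.5),
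$$\limsup_n\ \inf_{q\in U}\mathbb P_q\{\mathrm{err}_n\le\epsilon_n\}\le1/J.$$
As $J$ is arbitrary, (i) follows.

For (ii), put $\pi_n(p)=\mathbb P_p\{\mathrm{err}_n\le\epsilon_n\}$. This function is upper semicontinuous, because
$$\pi_n(q)\le\mathbb P_p\{\mathrm{err}_n\le\epsilon_n+|\theta(q)-\theta(p)|\}+n\|q-p\|.$$
For each $l$ the set $\bigcup_{n\ge l}\{\pi_n<1/l\}$ is therefore open, and it is dense by (i). Baire's theorem gives (ii). ∎

**Corollary 3.4.** Suppose that the windows have complexity at most $n^a$, where
$$0<a<\frac{\min\{(k-1)/2,\ (k+1)/5\}}{2k+d+2}.$$
Then $\mathrm{err}_n$ fails to be $O_p(n^{-k/(2k+d+2)})$ for every $p$ in a dense $G_\delta$ subset of $\mathcal P_k$.

**Proof.** Condition (3.4) holds with $\epsilon_n=n^{-k/(2k+d+2)}\log n$. ∎

## 4. RATE OF CONVERGENCE FOR A STRIPED WINDOW

A bias of order $h^k$ with $k>2$ is usually obtained from a kernel with negative values; see Eddy (1980). An indicator function can imitate such a kernel in the way a halftone print imitates shades of gray. We fill half of a large region with thin stripes, widen them where the kernel is positive, and narrow them where it is negative.

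The stripes cover about half of the sample and add a great deal of noise. That noise, however, is exactly periodic in $\theta$. It cancels between two translates that differ by a whole number of periods.

Choose $c_1,\dots,c_k$ so that $K(x)=\sum_{j=1}^kc_j1\{|x|\le j\}$ satisfies
$$|K|\le\tfrac12,\qquad K_0=\int K>0,\qquad\int x^\alpha K(x)\,dx=0\quad\text{for }1\le|\alpha|\le k-1.\tag{4.1}$$
To do so, solve the Vandermonde system $\sum_jc_jj^{d+i}=1\{i=0\}$, $0\le i\le k-1$, and multiply the solution by a small positive number. Let $\langle t\rangle$ denote the fractional part of $t$, and let $x_1$ be the first coordinate of $x$. Put $h=n^{-1/(3k+d+1)}$, so that $\gamma_n=h^k$ and $nh^{d+1}\gamma_n^3=1$. The *striped window* is
$$S_n=\Big\{x:\ |x|\le n^2,\ \ \langle nx_1\rangle<\tfrac12+K(x/h)\Big\}.\tag{4.2}$$

We use two standard bounds. For the first see van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1). For the second see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1).

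**Maximal Inequalities 4.1.** Let $\mathcal D$ be a class of sets of VC dimension at most $V$. There is a constant $C_V$, depending only on $V$, with the following properties.

(i) If every $D\in\mathcal D$ is contained in a set $G$, then $\mathbb E\sup_{\mathcal D}|P_nD-PD|\le C_V\sqrt{P(G)/n}$.

(ii) If $PD\le v$ for every $D\in\mathcal D$, then with probability at least $1-1/n$,
$$\sup_{\mathcal D}|P_nD-PD|\le C_V\Big(\sqrt{\frac{v\log n}n}+\frac{\log n}n\Big).$$

**Theorem 4.2 (Rate of Convergence).** Let $k\ge2$. The translates of $S_n$ have VC dimension bounded in terms of $d$ and $k$ only. Every $p\in\mathcal P_k$ has a neighborhood $U$ such that, for the window $S_n$,
$$\lim_{T\to\infty}\ \limsup_{n\to\infty}\ \sup_{q\in U}\ \mathbb P_q\{\mathrm{err}_n>Tn^{-k/(3k+d+1)}\}=0.$$

**Proof.** For $\theta\in\mathbb R^d$ and $\phi\in[0,1)$ define
$$f_{\theta,\phi}(x)=1\Big\{\langle nx_1-\phi\rangle<\tfrac12+K\Big(\frac{x-\theta}h\Big)\Big\}-1\Big\{\langle nx_1-\phi\rangle<\tfrac12\Big\}.$$
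The sets $\{x:\langle nx_1-\phi\rangle<a\}$ are inverse images of arcs of a circle under a single map, so they form a class of VC dimension at most $3$. Balls have VC dimension $d+1$. Each translate of $S_n$ is a Boolean combination of a bounded number of sets of these two kinds. So are the sets $\{f_{\theta,\phi}=\pm1\}$ and $\{f_{\theta,\phi}-f_{\theta',\phi}=\pm1\}$. All these classes therefore have bounded VC dimension.

Take a bounded neighborhood $U$ on which (1.2) holds and the modes are bounded. Let $P$ now have density $q\in U$ and mode $\theta_0$. All estimates below are uniform over $U$, with $n$ large.

*Cancellation of the stripes.* Given $\theta$, put $\phi=\langle n\theta_1\rangle$, where $\theta_1$ is its first coordinate. Choose $\theta^*$ with $|\theta^*-\theta_0|\le1/n$ and $\langle n\theta_1^*\rangle=\phi$, and put $g_\theta=f_{\theta,\phi}-f_{\theta^*,\phi}$.

With probability at least $1-C/n$, every observation has norm at most $n^2/2$. The restriction $|x|\le n^2$ in (4.2) then has no effect on the count at $\theta^*$, and it can only reduce the count at $\theta$. On this event,
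$$P_ng_\theta\ge P_n(S_n+\theta)-P_n(S_n+\theta^*)\ge0\quad\text{for every }\theta\in\hat\Theta_n.\tag{4.3}$$

*The trend.* The support of $K((\cdot-\theta)/h)$ is covered by a ball and $k-1$ annuli, on each of which this function is constant. On each piece, $f_{\theta,\phi}$ agrees with a bounded function of $x_1$ that has period $1/n$ and has that constant as its mean. The difference between the periodic function and its mean has a primitive bounded by $C/n$. A line parallel to the first axis meets each piece in at most two intervals. Integration by parts along these lines gives
$$Pf_{\theta,\phi}=h^dF(\theta)+O(1/n),\qquad F(\theta)=\int K(y)\,q(\theta+hy)\,dy,$$
uniformly in $\theta$ and $\phi$.

By (4.1) and Taylor's theorem, $|F-K_0q|+|\nabla F-K_0\nabla q|\le C\gamma_n$ everywhere. Put $t(\theta)=\min(1,|\theta-\theta_0|)$. Together with (1.2), these bounds give
$$Pg_\theta\le h^d\big(-cK_0t(\theta)^2+C\gamma_nt(\theta)\big)+C/n.$$
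Since $1/n\le h^d\gamma_n^2$, there is $c'>0$ such that, for all sufficiently large $T$,
$$Pg_\theta\le-c'h^dt(\theta)^2\quad\text{whenever }t(\theta)\ge T\gamma_n.\tag{4.4}$$

*Large distances.* Each $f_{\theta,\phi}$ vanishes outside a set of probability at most $Ch^d$. By Maximal Inequality 4.1(ii), with probability at least $1-C/n$,
$$\sup_\theta|(P_n-P)g_\theta|\le C\sqrt{h^d\log n/n}=o(h^{d+2}).$$
The last step holds because $nh^{d+4}=h^{3-3k}$ is a positive power of $n$. Since $T\gamma_n\le h$ eventually, (4.3) and (4.4) exclude maximizers with $|\theta-\theta_0|>h$.

*Small distances.* Let $t=2^iT\gamma_n\le2h$ with $i\ge1$, and consider $t/2<|\theta-\theta_0|\le t$. Whatever the value of $\phi$, the function $g_\theta$ vanishes outside
$$\bigcup_{j=1}^k\big\{x:\big||x-\theta_0|-jh\big|\le t\big\}.$$
This set has probability at most $Ch^{d-1}t$. By (4.4), Maximal Inequality 4.1(i) and Markov's inequality, the probability that $P_ng_\theta\ge0$ for some such $\theta$ is at most
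$$C\,\frac{\sqrt{h^{d-1}t/n}}{h^dt^2}=C(\gamma_n/t)^{3/2}.$$
Summing over $i$ gives $\mathbb P_q\{\mathrm{err}_n>T\gamma_n\}\le CT^{-3/2}+C/n$ for large $n$. ∎

## 5. APPLICATION

Both examples concern the planar situation of Kim's Example 4.2. Near its mode the density has the expansion
$$p(x,y)=a_0-a_2(x^2+y^2)+a_3(x^3+y^3)+o(|(x,y)|^3),\qquad a_2,a_3>0,$$
and Kim's optimally chosen disc gives the rate $n^{-2/9}$.

**Example 5.1.** Suppose that $p\in\mathcal P_2$. Consider any sequence of windows that have bounded VC dimension or are built from polynomially many convex pieces. Their complexity is $O(\log n)$. By Theorem 3.3, no such sequence has error of smaller order than
$$n^{-2/9}(\log n)^{-4/9}$$
uniformly on a neighborhood of $p$. Kim's exponent is thus best possible among these windows.

The minimax rate here is $n^{-1/4}$. By Corollary 3.4, windows built from $\exp(n^a)$ convex pieces, with $a<1/16$, still miss that rate on a dense $G_\delta$ set of densities. On the line, Theorem 3.3 gives the corresponding optimality of Chernoff's exponent $1/4$.

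**Example 5.2.** Suppose instead that $p\in\mathcal P_4$. Odd moments of a radial kernel vanish, so (4.1) holds with $k=4$ for
$$K(x)=\tfrac{16}{30}\,1\{|x|\le1\}-\tfrac1{30}\,1\{|x|\le2\}.$$
Here $h=n^{-1/15}$. The window $S_n$ consists of the solid disc of radius $h$, stripes that fill $7/15$ of each period in the ring $h<|x|\le2h$, and stripes that fill half of each period from there out to radius $n^2$.

By Theorem 4.2, every translate of this set that covers the most observations is centered within $O_p(n^{-4/15})$ of the mode, which improves on the disc. By Theorem 3.3, no sequence of windows of complexity $n^{o(1)}$ has a larger exponent uniformly near $p$ in $\mathcal P_4$. As $k$ increases, the best exponent $k/(3k+d+1)$ tends to $1/3$ in every dimension.

## REFERENCES

(1) Arias-Castro, E., Qiao, W. and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electronic Journal of Statistics*, **16**, 2774–2795.

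(2) Belloni, A., Fang, E.X. and Shen, S. (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

(3) Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323–375.

(4) Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, **7**, 2565–2583.

(5) Chacón, J.E. (2020). The modal age of statistics. *International Statistical Review*, **88**, 122–141.

(6) Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, **16**, 31–41.

(7) Eddy, W.F. (1980). Optimum kernel estimators of the mode. *Annals of Statistics*, **8**, 870–882.

(8) Indyk, P. and Motwani, R. (1998). Approximate nearest neighbors: towards removing the curse of dimensionality. *Proceedings of the 30th ACM Symposium on Theory of Computing*, 604–613.

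(9) Kane, D.M. (2014). The average sensitivity of an intersection of half spaces. *Proceedings of the 46th ACM Symposium on Theory of Computing*, 437–440.

(10) Kim, J. (1994). Asymptotic theory for multi-dimensional mode estimator. *Journal of the Korean Statistical Society*, **23**, No. 2.

(11) Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, **18**, 191–219.

(12) Seo, M.H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Annals of Statistics*, **46**, 344–369.

(13) Ta-Shma, N. (2015). A simple proof of the Isolation Lemma. *Electronic Colloquium on Computational Complexity*, TR15-080.

(14) Tsybakov, A.B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission*, **26**, 31–37.

(15) van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
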